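# Bounded Gradient Obfuscation: A Sharp Step-Size Condition for Hiding an Entire Run of POLAR-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

In the POLAR-SGD algorithm of Gade and Vaidya, each client splits its stochastic gradient into bounded real shares, one for each of $S$ parameter servers. We determine when such shares can hide the clients' losses for an infinite run. We consider smooth convex losses on finitely many batches, consensus after every step, and a coalition of $S-1$ curious servers that may learn the batch schedule and the sum of the losses on each batch.

If the step sizes satisfy $\sum_k\alpha_k^2\log^3k<\infty$, a multiscale perturbation makes the expected total variation leakage arbitrarily small and preserves exact convergence. If the series diverges, every bounded scheme has leakage at least $1-1/S$ on a least-squares problem in dimension 13. This equals the guarantee obtained by sending all raw gradients to one random server. Even with a secret schedule, the lower bound holds whenever $\sum_k\alpha_k^2\log^2k=\infty$. Thus the step-size conditions for convergence do not suffice for privacy.

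## I. Introduction

Federated training keeps records on the devices that own them, but the gradients sent by those devices can still expose the records. Gade and Vaidya [1] address this with several parameter servers. In their algorithm, POLAR-SGD, a client sends a differently perturbed gradient to each server. The perturbations are bounded and balance across servers, and the iterates converge to an exact optimum when $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

The privacy claim in [1] is that a server observes only its own shares. This leaves open what infinitely many bounded shares reveal. Independent perturbations can be averaged away, while a reused perturbation exposes differences of gradients. We find how far any choice of perturbations can go.

*Related Work:* Zero-sum masking preserves the optimum and has been shown to protect polynomial objectives or their coefficients [2], [3]. Functional perturbation handles infinite-dimensional classes, at some loss of accuracy [4], [5]. Finite differential privacy budgets over infinite horizons have been obtained with growing noise or growing samples [6], [7]. Here the perturbations stay bounded, the data are fixed, and the secret ranges over smooth convex functions. Modular secret sharing [8] hides summands perfectly, but its shares cannot drive the local projected steps of POLAR-SGD, and it is outside our lower bounds.

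Our perturbation is a spatial version of the tree mechanism [9], [10], which has been applied to differences of smooth gradients in [11]. The closest lower bound is the $\log^{3/2}n$ bound for private continual counting of Bairaktari, Dahl and Larsen [12]; see also [13]. We borrow their idea of comparing maxima over subtrees. Their theorem does not apply directly, because our secret must be the gradient of a smooth function along a trajectory that we do not control. Our test correlates observations with random signs, as fingerprinting attacks do [14]. We also use the mean-width argument for the length of deterministic descent paths [15]–[17].

*Contributions:* We prove the following for smooth convex losses, consensus after every step, and $S-1$ colluding servers.

- *Algorithm:* We give perturbations that satisfy the conditions of [1] and, up to arbitrarily small statistical error, reveal nothing beyond the batch aggregates and the schedule, provided $\sum_k\alpha_k^2\log^3k<\infty$.
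- *Lower bounds:* For leakage measured given the schedule, this condition is necessary in dimension 13 and above. The bound covers all bounded schemes, including adaptive and data-dependent ones. For a secret schedule, $\sum_k\alpha_k^2\log^2k<\infty$ remains necessary.

## II. Problem Formulation

### A. System Architecture

There are $S\ge2$ servers and $C\ge2$ clients. The feasible set $\mathcal X\subset\mathbb R^D$ is convex and compact, and $x_1\in\mathcal X$ is public. We take $\Delta=1$ in [1], so consensus follows every step and the three variants of POLAR-SGD coincide. At time $k$, client $h$ uploads $g_k^{J,h}$ to server $J$, and

$$x_{k+1}=\frac1S\sum_{J=1}^S\mathcal P_{\mathcal X}\Big[x_k-\alpha_k\sum_{h=1}^C g_k^{J,h}\Big].\tag{1}$$

The secure consensus step reveals only its output.

### B. Learning Problem

Client $h$ has loss $f_{h,b}$ on batch $b\in\{1,\dots,n\}$. The *schedule* $\xi=(\xi_k)$ consists of independent uniform batch indices. Independent sampling by the clients is included by letting $b$ range over tuples.

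The *aggregate* is $F=(F_b)$, where $F_b=\sum_hf_{h,b}$. The goal is to minimize $f=\frac1n\sum_bF_b$ over $\mathcal X$. We make two assumptions throughout.

**Assumption 1.** *Each $f_{h,b}:\mathbb R^D\to\mathbb R$ is convex. Its gradient is $N$-Lipschitz and has norm at most $L$ on $\mathcal X$.*

**Assumption 2.** *The steps are positive and non-increasing, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.*

A randomized rule for choosing uploads is an *admissible scheme* if, for some constant $B$,

$$\sum_Jg_k^{J,h}=S\,\nabla f_{h,\xi_k}(x_k),\qquad \|g_k^{J,h}\|\le B.\tag{2}$$

The rule may depend on the losses, the history and shared secret randomness. All additive and multiplicative perturbations obeying the Symmetric Learning and Bounded Update Conditions of [1] are admissible. We normalize their constant $M$ to $S$; other values rescale the steps.

### C. Privacy Model

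A *split* of $F$ is a family $\mathbf f=(f_{h,b})$ that satisfies Assumption 1 and has aggregate $F$. The aggregate is not protected, as observed in [1, Remark 1]. The secret is the split.

The servers other than $J$ pool their observations. Their view $\mathsf V^J(\mathbf f)$ consists of all iterates and all uploads they receive during the infinite run. For $S=2$, this is the single curious server of [1]. The *leakage* under schedule $\xi$ is

$$\Lambda(F,\xi)=\max_J\ \sup_{\mathbf f,\mathbf f'}\ \mathrm{TV}\big(\mathsf V^J(\mathbf f)\mid\xi,\ \mathsf V^J(\mathbf f')\mid\xi\big),$$

where the supremum is over splits of $F$. The two hypotheses may therefore be chosen with knowledge of the schedule.

We define $\Lambda_0(F)$ in the same way without conditioning on $\xi$. In this weaker notion the schedule is secret and the hypotheses are fixed in advance. By convexity, $\Lambda_0(F)\le\mathbb E\Lambda(F,\xi)$.

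### D. Notation

TV is total variation distance, with values in $[0,1]$. Expectations of suprema are outer expectations. The half-open dyadic cube of side $2^{-j}$ containing $x$ is $Q_j(x)$, and $j$ is its level. The symbol $\lesssim$ hides constants depending at most on $\mathcal X,D,S,C,n,L,N$.

## III. Algorithm

The algorithm attaches random vectors to dyadic cubes, so nearby iterates share most of their perturbation. Time $k$ belongs to *epoch* $i=\lfloor\log_2\log_2(k+1)\rfloor$ and uses the following set $\Omega_k$ of labels.

| Type | Label $\omega$ | Range | Weight $w_\omega$ |
|---|---|---|---|
| coarse | $Q_j(x_k)$ | $0\le j\le3i$ | $2^{-j/4}$ |
| fine | $(i,Q_j(x_k))$ | $3i<j\le2^{i+2}$ | $2^{-i}$ |
| fresh | $k$ | | $1$ |

Let $q(t)=\cos^2(\pi t/2)$ on $[-1,1]$ and $q=0$ elsewhere. This is a probability density.

**Algorithm 1** (client $h$, time $k$, amplitude $\sigma\ge1$)

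1. Download $x_k$ and form $\Omega_k$.
2. For each new label $\omega$, each server $J$ and each batch $b$, draw and store $\zeta_\omega^{J,h,b}\in\mathbb R^D$, with independent coordinates of density $q$.
3. Set $Z_k^{J,h}=\sigma\sum_{\omega\in\Omega_k}w_\omega\zeta_\omega^{J,h,\xi_k}$ and $d_k^{J,h}=Z_k^{J,h}-\frac1S\sum_IZ_k^{I,h}$.
4. Upload $g_k^{J,h}=\nabla f_{h,\xi_k}(x_k)+d_k^{J,h}$ to server $J$.

Each step uses $O(\log(k+1))$ labels, whose weights sum to less than 12. Hence $\sum_Jd_k^{J,h}=0$ and $\|d_k^{J,h}\|\le24\sigma\sqrt D$. These are the conditions of [1] with all multiplicative weights equal to 1. By [1, Theorem 1], the iterates converge to the optimum almost surely.

## IV. Main Results

Let $k_1$ be the first index with $\alpha_k<1/(CN)$.

**Theorem 1 (Privacy).** *For every aggregate $F$, every $\sigma\ge1$ and every integer $K\ge k_1$, Algorithm 1 satisfies*

$$\big(\mathbb E\Lambda(F,\xi)\big)^2\ \lesssim\ \frac K{\sigma^2}+\sum_{k\ge K}\alpha_k^2\log^3(k+1).$$

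*If the series converges, the expected leakage tends to zero as $\sigma\to\infty$, uniformly in $F$.*

For $\alpha_k=1/k$, the expected leakage is $O(\sigma^{-1/2}\log^{3/2}\sigma)$.

The lower bounds use a mean estimation problem. Let

$$D\ge13,\quad\mathcal X=[-2,2]^D,\quad n=2^{12},\quad N\ge1,\quad L\ge3\sqrt D.\tag{3}$$

Number the coordinates from 0, identify the batches with the vectors $b\in\{0\}\times\{\pm1\}^{12}\times\{0\}^{D-13}$, and put $F^\star_b(x)=\frac12\|x-b\|^2$.

**Theorem 2 (Lower Bound).** *Assume (3) and $\sum_k\alpha_k^2\log^3(k+1)=\infty$. Every admissible scheme has $\Lambda(F^\star,\xi)\ge1-1/S$ almost surely.*

**Theorem 3 (Secret Schedule).** *Assume (3) and $\sum_k\alpha_k^2\log^2(k+1)=\infty$. Every admissible scheme has $\Lambda_0(F^\star)\ge1-1/S$.*

The constant $1-1/S$ is optimal. Let the clients secretly agree on one uniformly random server, send it $S$ times their gradients, and send zero to the others. With probability $1/S$ that server is outside the coalition, and the view then does not depend on the split. We obtain the following dichotomy.

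**Corollary 1.** *For the parameters (3),*

$$\inf_{\text{admissible schemes}}\ \sup_F\ \mathbb E\Lambda(F,\xi)=\begin{cases}0&\text{if }\sum_k\alpha_k^2\log^3(k+1)<\infty,\\ 1-1/S&\text{otherwise.}\end{cases}$$

For example, take $\alpha_k=k^{-1/2}\log^{-p}(k+1)$. Convergence holds for every $p>1/2$, but arbitrarily small leakage is possible exactly when $p>2$.

Gade and Vaidya conjecture that $\tau$ curious servers call for uploads to $\tau+1$ servers [1, Section V-C]. Corollary 1 says when a system with that many servers suffices in our setting.

## V. Analysis and Discussion

### A. Privacy Analysis

Changing the split is equivalent to shifting the random vectors of the honest server. The first lemma, a special case of the Hellinger bound in [18], controls adaptive shifts.

**Lemma 1.** *Let $\mathbb Q$ be the law of an i.i.d. sequence with density $q$. Under $\mathbb P$, let the $r$-th term have conditional density $q(\cdot-\mu_r)$, where $\mu_r$ is a function of the earlier terms. Then $\mathrm{TV}(\mathbb P,\mathbb Q)^2\le2\pi^2\,\mathbb E_{\mathbb Q}\sum_r\mu_r^2$.*

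Only visited cubes contribute to this sum. Let $\mathcal N(K,j)$ count the level-$j$ cubes visited at times $k\ge K$.

**Lemma 2 (Covering Lemma).** *For Algorithm 1, $K\ge k_1$ and $j\ge0$,*

$$\mathbb E\,\mathcal N(K,j)\lesssim2^j+\sigma^24^j\sum_{k\ge K}\alpha_k^2.$$

The first term is the cost of a curve of finite length, and the second is that of a random walk. The powers of $2^j$ do not depend on $D$, and strong convexity is not needed.

### B. Lower Bound Analysis

While $\alpha_k\approx2^{-m}$, the trajectory for $F^\star$ is well separated from itself at most of about $m$ scales. This lets us plant independent signs at all those scales in one smooth function.

A bounded sequence of shares cannot fluctuate much at all these scales: its maxima over neighboring time intervals typically differ by $O(1/m)$. Testing those maxima gains a factor $m^2$ in signal-to-noise ratio, and using all scales gains another factor $m$. This produces $\log^3k$. When the function must be fixed before the schedule, we use one random scale for each $m$ and obtain $\log^2k$.

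The randomized attack depends on the scheme only through $B$. Keeping the distribution of the perturbations secret, as suggested in [1], does not prevent it.

### C. Extensions and Future Work

For $\Lambda_0$, one logarithm separates our necessary and sufficient conditions. We do not treat $\Delta>1$, and the lower bounds do not cover smaller coalitions or dimensions below 13. The constant that our proof gives in Theorem 1 is at least exponential in $D$, so the theorem establishes feasibility and does not supply practical amplitudes.

## VI. Conclusion

With smooth convex losses and consensus after every step, bounded obfuscation can hide the split of the losses from $S-1$ servers for an entire run. For leakage given the schedule, the condition $\sum_k\alpha_k^2\log^3k<\infty$ is sufficient in every dimension and necessary from dimension 13 on. When it fails there, no bounded scheme improves in the worst case on trusting one random server.

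## VII. Appendix

### A. Proof of Lemma 1

Since $\sqrt q$ is absolutely continuous and $\int((\sqrt q)')^2=\pi^2/4$,

$$h_r:=1-\int\sqrt{q(t-\mu_r)q(t)}\,dt\le\pi^2\mu_r^2/8.$$

Work under $\mathbb Q$ and call the terms $t_r$. Put $R_l=\prod_{r\le l}\sqrt{q(t_r-\mu_r)/q(t_r)}$. Let $\tau$ be the first index with $R_\tau\ge2$, and set $R=R_{\tau\wedge l}$.

The sequence $R_l^2$ is a supermartingale, and $\mathbb E[R_r\mid\text{past}]=R_{r-1}(1-h_r)$. Therefore

$$\mathbb E(1-R)^2\le2(1-\mathbb ER)\le4\,\mathbb E\sum_rh_r.$$

The distance between the laws of the first $l$ terms is $\mathbb E(1-R_l^2)_+\le2\,\mathbb E|1-R|$, because $|1-R|\ge1$ when $\tau\le l$. Apply Cauchy–Schwarz and let $l\to\infty$. ∎

### B. Proof of Covering Lemma (Lemma 2)

For $k\ge k_1$, the map $T_ky=\mathcal P_{\mathcal X}[y-\alpha_k\nabla f(y)]$ is nonexpansive. By [17, Theorem 3.2], projected gradient descent on a convex function, with steps below the inverse Lipschitz constant of the gradient, is self-contracted. That is, the orbit $p_0=y$, $p_1=T_ky$, $p_2=T_{k+1}p_1,\dots$ satisfies $\|p_a-p_l\|\le\|p_{a'}-p_l\|$ for $a'\le a\le l$.

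*A Lipschitz potential.* Let $\Psi_k(y)$ be the average of $\sup_{l\ge0}\langle u,p_l\rangle$ over unit vectors $u$. On $\mathcal X$ it takes values in $[0,\operatorname{diam}\mathcal X]$, and it is 1-Lipschitz by nonexpansiveness. We claim that for some $c_D>0$,

$$\Psi_k(y)-\Psi_{k+1}(T_ky)\ge c_D\|y-T_ky\|.\tag{4}$$

This is the argument of [15], [16]. Translate so that $y=0$, and assume $p_1\ne0$. For $1\le a\le l$ we have $2\langle p_a,p_l\rangle\ge\|p_a\|^2$. Thus $\|p_l\|\ge\|p_1\|/2$, and the directions $p_l/\|p_l\|$ have nonnegative inner products.

By Carathéodory's theorem, every point of their convex hull has norm at least $2\nu:=(D+1)^{-1/2}$. Separation gives a unit vector $e$ with $\langle e,p_l\rangle\ge2\nu\|p_l\|$ for all $l\ge1$. On the cap $\|u+e\|\le\nu$, deleting $p_0$ therefore lowers the supremum by at least $\nu\|p_1\|/2$. It never raises the supremum, so (4) follows.

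*Comparison with deterministic descent.* Condition on all $\zeta$'s and on $\xi_1,\dots,\xi_{k-1}$. Let $y\in\mathcal X$ be determined by these, and write $G^J=\sum_hg_k^{J,h}$. By (1),

$$\|x_{k+1}-T_ky\|^2\le\frac1S\sum_J\big\|x_k-y-\alpha_k(G^J-\nabla f(y))\big\|^2.$$

The average of the $G^J$ has conditional mean $\nabla f(x_k)$, and $\nabla f$ is monotone. Hence

$$\mathbb E\big[\|x_{k+1}-T_ky\|^2\mid\text{past}\big]\le\|x_k-y\|^2+O(\sigma^2\alpha_k^2).\tag{5}$$

Let $\varepsilon=2^{-j}$ and $y_K=x_K$. If $\|x_{k+1}-T_ky_k\|\le\varepsilon$, put $y_{k+1}=T_ky_k$. Otherwise put $y_{k+1}=x_{k+1}$. The jump $\rho_k=\|y_{k+1}-T_ky_k\|$ is either zero or larger than $\varepsilon$. In both cases,

$$\|x_{k+1}-y_{k+1}\|^2+\rho_k^2=\|x_{k+1}-T_ky_k\|^2.$$

Summing (5) gives

$$\mathbb E\sum_k\rho_k\le\varepsilon^{-1}\mathbb E\sum_k\rho_k^2\lesssim\varepsilon^{-1}\sigma^2\sum_{k\ge K}\alpha_k^2.$$

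By (4) and the Lipschitz property,

$$c_D\|y_k-T_ky_k\|\le\Psi_k(y_k)-\Psi_{k+1}(y_{k+1})+\rho_k.$$

So the path $(y_k)$ has length $\ell\lesssim1+\sum_k\rho_k$. All $x_k$ with $k\ge K$ lie within $\varepsilon$ of it, and hence occupy $O(1+\ell/\varepsilon)$ cubes. Take expectations. ∎

### C. Proof of Theorem 1

Fix $\xi$, the honest server $J$, and a split $\mathbf f$. We compare $\mathbf f$ with the equal split $(F_b/C)$, which also satisfies Assumption 1. The functions $\Phi_{h,b}=\nabla f_{h,b}-\nabla F_b/C$ are $2N$-Lipschitz and bounded by $2L$ on $\mathcal X$.

Choose a point $p_Q\in Q\cap\mathcal X$ for every dyadic cube meeting $\mathcal X$. Assign to each label a vector $\mu_\omega^{h,b}$ as follows.

- For a level-zero cube $Q$, use $\Phi_{h,b}(p_Q)$.
- For any other cube $Q$, with parent $Q^+$, use $\Phi_{h,b}(p_Q)-\Phi_{h,b}(p_{Q^+})$.
- For the fresh label $k$, use $\Phi_{h,b}(x_k)-\Phi_{h,b}(p_Q)$, where $Q$ is the finest cube used at time $k$.

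These vectors sum over $\Omega_k$ to $\Phi_{h,b}(x_k)$. Their norms are $O(2^{-j})$ at level $j$ and $O(k^{-2})$ for the fresh label.

Replace $\zeta_\omega^{J,h,b}$ by $\zeta_\omega^{J,h,b}-S\mu_\omega^{h,b}/(\sigma w_\omega)$, leaving the other servers' vectors unchanged. This adds $\Phi_{h,\xi_k}(x_k)$ to $d_k^{I,h}$ for every $I\ne J$.

Thus the equal split with shifted vectors gives the coalition the same uploads as $\mathbf f$ with the original vectors. By the sum constraint in (2), server $J$ receives the same total. By induction, the iterates and views coincide.

Reveal the scalar coordinates of the shifted vectors in order of first use of their labels. The next label and its shift are determined by the values already revealed, by running the equal split. So Lemma 1 applies.

Let $t_i$ be the first time of epoch $i$. A coarse level-$j$ label is used only in epochs $i\ge j/3$. The squared distance between the views is therefore $\lesssim\sigma^{-2}\mathbb E[\mathcal E\mid\xi]$, where

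$$\mathcal E=1+\sum_{j\ge0}2^{-3j/2}\mathcal N(t_{\lceil j/3\rceil},j)+\sum_{i\ge0}4^i\sum_{3i<j\le2^{i+2}}4^{-j}\mathcal N(t_i,j)$$

is evaluated on the unshifted run of the equal split. This bound does not depend on $\mathbf f$ or $J$. The triangle inequality and Jensen's inequality give $(\mathbb E\Lambda)^2\lesssim\sigma^{-2}\mathbb E\mathcal E$.

Put $R_i=\sum_{k\ge\max(t_i,K)}\alpha_k^2$. Lemma 2 gives $\mathbb E\mathcal N(t_i,j)\lesssim K+2^j+\sigma^24^jR_i$. Summing,

$$\mathbb E\mathcal E\lesssim K+\sigma^2\sum_i8^iR_i\lesssim K+\sigma^2\sum_{k\ge K}\alpha_k^2\log^3(k+1),$$

since $t_i\le k$ implies $2^i\le\log_2(k+1)$. For the last assertion, let $\sigma\to\infty$ and then $K\to\infty$. ∎

### D. The Trajectory for $F^\star$

Fix an admissible scheme and $\eta\in(0,1/4)$. Below, $m_0$ is taken sufficiently large after all other constants are fixed. The finite set $\mathcal M$ is chosen last, and no constant depends on it.

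*Projections stop.* Eventually $\alpha_k\le1$ and $\alpha_kCB\le1/2$. A coordinate $u\ge0$ of $x_k$ then moves to some $u'\in[u-\frac12,(1-\alpha_k)u+\alpha_k]$, and the case $u\le0$ is symmetric. Hence $(|u'|-1)_+\le(1-\alpha_k)(|u|-1)_+$.

Since $\sum_k\alpha_k=\infty$, there is a deterministic $k_0$ from which $\|x_k\|_\infty\le3/2$ and no projection is active. For every split,

$$x_{k+1}=(1-\alpha_k)x_k+\alpha_k\xi_k\qquad(k\ge k_0).$$

In particular, the view determines $(\xi_k)_{k\ge k_0}$. Let $X_k$ follow the same recursion with $X_{k_0}=0$. It depends only on this part of the schedule, its coordinate 0 vanishes, and

$$\|x_k-X_k\|\le2\sqrt D\exp\Big(-\sum_{k_0\le l<k}\alpha_l\Big).$$

*Blocks.* Let $\mathcal B_m=\{k:2^{-m-1}<\alpha_k\le2^{-m}\}$ and $\beta_m=4^{-m}|\mathcal B_m|$. Then $\sum_m\beta_m<\infty$. Since $k\alpha_k^2$ is bounded, $\log(k+1)=O(m)$ on $\mathcal B_m$.

For $p\in\{2,3\}$, divergence of $\sum_k\alpha_k^2\log^p(k+1)$ therefore implies divergence of $\sum_mm^p\beta_m$. This remains true on restricting to $m\ge m_0$ with $m^{-5}\le\beta_m\le1$. Let $\mathcal M$ be a finite set of such $m$.

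For $m\in\mathcal M$, put $d_m=\lfloor m/40\rfloor$. Choose an interval $\mathcal I_m$ in the second half of $\mathcal B_m$, of length at least $|\mathcal B_m|/4$ and divisible by $4^{5d_m}$. The steps in the first half sum to $\gtrsim2^mm^{-5}$, so

$$\|x_t-X_t\|\le4^{-m}\qquad(t\in\mathcal I_m).\tag{6}$$

For $j\le5d_m$, partition $\mathcal I_m$ into consecutive *level-$j$ intervals* of length $4^j$. Those with $4d_m<j\le5d_m$ are *nodes*. In a formula involving a node, $m$ denotes its block. Note that $|v|\le2^{m/4}$ for every node $v$.

Let $\mathcal T_m$ consist of the first points of the level-$3d_m$ intervals, and let $\mathcal T=\bigcup_m\mathcal T_m$. Times of $\mathcal T$ in different blocks $m,m'$ differ by at least $2^{\max(m,m')}$.

*Three estimates.* For $t\in\mathcal I_m$, $\lambda\ge1$ and an absolute constant $c_0>0$,

$$\Pr\big(\|X_t-X_{t'}\|\le\lambda2^{-m}\big)\lesssim\Big(\frac{\lambda}{\sqrt{\min(t-t',2^m)}}\Big)^{12}\qquad(k_0\le t'<t),\tag{7}$$

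$$\Pr\big(\|X_t\|>\lambda2^{-m/2}\big)\lesssim e^{-c_0\lambda^2},\tag{8}$$

$$\Pr\Big(\max_{0\le i\le w}\|X_{t+i}-X_t\|>\lambda2^{-m}\sqrt w\Big)\lesssim e^{-c_0\lambda^2}\qquad(w\le2^m,\ t+w\in\mathcal I_m).\tag{9}$$

To prove them, note that $\xi_k$ has coefficient $\alpha_k\prod_{k<l<t}(1-\alpha_l)$ in $X_t$. The last $r=\min(t-t',2^m)$ coefficients are at least $2^{-m-3}$, and their signs do not enter $X_{t'}$. By [19], a sum of $r$ independent signs with coefficients at least $a$ lies in a given open interval of length $2a$ with probability at most $r^{-1/2}$. Applying this to the 12 independent coordinates gives (7).

The coefficients sum to at most 1. Each is at most $2^{-m}$, since those from earlier blocks have decayed as in (6). Hoeffding's inequality gives (8).

For (9), write the increment as $\sum\alpha_k\xi_k-\sum\alpha_kX_k$. Apply the maximal Hoeffding inequality to the first sum. By (8) and the triangle inequality, $\sum\alpha_k\|X_k\|$ has subgaussian norm $\lesssim w2^{-3m/2}\le2^{-m}\sqrt w$.

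*Separation.* For a node $v$, define

$$\operatorname{sep}_v(g)=2^{-m}\min\big(\sqrt{|v|},\ g/\sqrt{|v|}\big).$$

For $g\ge4^{3d_m}$, this lies in $[2^{d_m-m},2^{-7m/8}]$. Call $v$ *good* if

$$\|X_t-X_{t'}\|\ge c\operatorname{sep}_v(|t-t'|)\qquad\text{for all }t\in v\cap\mathcal T,\ t'\in\mathcal T.$$

**Lemma 3 (Separation Lemma).** *For a sufficiently small $c=c(\eta)\le1/2$, each node is good with probability at least $1-\eta$.*

*Proof.* We bound the probability of a violation in three ranges.

*Case 1: $0<|t-t'|<2^m$.* Suppose $g\le|t-t'|<2g$, where $g\ge4^{3d_m}$ is a power of two. Put $\rho=c\min(\sqrt{g/|v|},\sqrt{|v|/g})$, so that $\rho\sqrt g\ge c2^{d_m}\ge1$. A violation requires distance less than $2\rho2^{-m}\sqrt g$.

Cut the $2g$-neighborhood of $v$ in $\mathcal I_m$ into $O(\rho^{-5})$ consecutive cells of $\lceil\rho^3g\rceil$ times, the last possibly shorter. By (9), except with probability $O(\rho^{-5}e^{-c_0/\rho})$, the path in every cell stays within $\rho2^{-m}\sqrt g$ of its first point.

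On that event, a violation gives two first points at a time gap in $[g/2,3g]$ and at distance at most $4\rho2^{-m}\sqrt g$. There are $O(\rho^{-8})$ such pairs, and (7) bounds the probability for each by $O(\rho^{12})$. The total for this $g$ is $O(\rho^4)$. Summing over $g$ gives $O(c^4)$.

*Case 2: $|t-t'|\ge2^m$ and $t'\in\mathcal T_{m'}$ with $m'\le5m/4$.* Apply (7) at the later time. The probability of distance at most $2^{-7m/8}$ is $O((2^{5m/8-7m/8})^{12})=O(2^{-3m})$. There are $O(2^{m/4}2^{5m/2})$ pairs, so the total is $O(2^{-m/4})$.

*Case 3: $t'\in\mathcal T_{m'}$ with $m'>5m/4$.* By (8), all these times satisfy $\|X_{t'}\|\le2^{-0.45m'}\le2^{-0.56m}$, except with probability $O\big(\sum_{m'>m}4^{m'}e^{-c_02^{m'/10}}\big)$. By (7) with $X_{k_0}=0$, all $t\in v$ satisfy $\|X_t\|\ge2^{-0.55m}$, except with probability $O(2^{m/4-0.6m})$. The distance then exceeds $2^{-7m/8}$.

Choose $c$ small and then $m_0$ large. ∎

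### E. Tools for the Attack

Let $\mathbf f^0$ be the split of $F^\star$ in which every client $h\ge2$ has loss $\|x\|^2/(2C)$. Obtain $\mathbf f^\varphi$ by adding $\varphi$ to the losses of client 1 and subtracting it from those of client 2. Call $\varphi$ *small* if $\nabla\varphi$ is $(1/C)$-Lipschitz and has norm at most 1 on $\mathcal X$. For small $\varphi$, the family $\mathbf f^\varphi$ is a split of $F^\star$.

**Lemma 4.** *There is $\delta_0=\delta_0(C,D)>0$ with the following property. Let $E_i\subset\mathcal X$ be finitely many disjoint compact sets, and let $|s_i|\le\delta_0$. Suppose that for $i\ne j$ and $p\in E_i$,*

$$|s_i-s_j|\le\delta_0\operatorname{dist}(E_i,E_j),\qquad|p_0|\le\operatorname{dist}(E_i,E_j).$$

*Then some small $\varphi$ satisfies $\partial_0\varphi=s_i$ on each $E_i$.*

*Proof.* The Whitney–Glaeser theorem [20] concerns data $(\varphi,G)$ on a closed set that satisfy

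$$\|G(p)-G(p')\|\le\delta\|p-p'\|,\qquad|\varphi(p)-\varphi(p')-\langle G(p'),p-p'\rangle|\le\delta\|p-p'\|^2.$$

It extends $\varphi$ to $\mathbb R^D$ with an $O_D(\delta)$-Lipschitz gradient that agrees with $G$ on the set.

On $E_i$, prescribe $\varphi(p)=s_ip_0$ and $G=s_ie_0$. For $p\in E_i$ and $p'\in E_j$, the two left sides are $|s_i-s_j|$ and $|s_i-s_j||p_0|$. So the theorem applies with $\delta=\delta_0$. The gradient is also $O_D(\delta_0)$ on $\mathcal X$. Take $\delta_0$ small. ∎

Server $J$ can compute the vector $z^J\in\mathbb R^{\mathcal T}$ given by

$$z_t^J=\tfrac1S\big((g_t^{J,1})_0-(x_t)_0/C\big).$$

We have $|z_t^J|\le B+1$, and under $\mathbf f^\varphi$ we have $\sum_Jz_t^J=\partial_0\varphi(x_t)$. Write $\Pr^0$ and $\Pr^\varphi$ for probabilities under the two splits.

**Lemma 5.** *Let $\mathcal T^*\subset\mathcal T$, $s\in\mathbb R^{\mathcal T}$ and a Borel set $A\subset\mathbb R^{\mathcal T}$ be determined by $(\xi_k)_{k\ge k_0}$. Suppose membership in $A$ depends only on coordinates in $\mathcal T^*$, and $\partial_0\varphi(x_t)=s_t$ on $\mathcal T^*$ in every run with schedule $\xi$. Put*

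$$\mathrm{err}=\sum_J\big[{\Pr}^0(z^J\in A\mid\xi)+{\Pr}^0(z^J+s\notin A\mid\xi)\big].$$

*There are events $H_J$, determined by $\mathsf V^J$, such that*

$$\frac1S\sum_J\big[{\Pr}^0(H_J\mid\xi)-{\Pr}^\varphi(H_J\mid\xi)\big]\ge1-\frac1S-\mathrm{err}.$$

*Proof.* Let $H_J$ be the event that $s-\sum_{I\ne J}z^I\in A$ and $z^I\notin A$ for all $I\ne J$. Under $\mathbf f^0$, the first vector is $z^J+s$, so $\Pr^0(H_J\mid\xi)\ge1-\mathrm{err}$. Under $\mathbf f^\varphi$, it equals $z^J$ on $\mathcal T^*$, so the events $H_J$ are disjoint. ∎

Fix an integer $r\ge1$, and take $m_0$ large enough that $r\le d_m$. The *windows* $v'$ and $v''$ of a node $v$ are the initial intervals of length $4^{-r}|v|$ in its second and fourth quarters. Put

$$\Gamma_v(z)=\max_{v'\cap\mathcal T}z-\max_{v''\cap\mathcal T}z,\qquad\kappa=2r4^r(B+1)/\eta.$$

Call $v$ *quiet* for $z$ if $|\Gamma_v(z)|\le\kappa/d_m$. The next lemma adapts the accumulation of maxima in [12].

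**Lemma 6.** *If $\|z\|_\infty\le B+1$, the non-quiet nodes of block $m$ have total length at most $\eta d_m|\mathcal I_m|$.*

*Proof.* Let $M_j$ be the average of $\max_{u\cap\mathcal T}z$ over the level-$j$ intervals $u$ of the block. The quantity $|\Gamma_v|$ is at most the sum of $\max_{v\cap\mathcal T}z-\max_{u\cap\mathcal T}z$ over the $4^r$ intervals $u\subset v$ that lie $r$ levels below $v$. Its average over level $j$ is thus at most $4^r(M_j-M_{j-r})$.

Telescoping gives $\sum_v|v||\Gamma_v|\le\eta\kappa|\mathcal I_m|$. Apply Markov's inequality. ∎

For a constant $\gamma\in(0,1]$ to be chosen, give node $v$ amplitude $a_v=\gamma2^{-m}\sqrt{|v|}$ and weight $w_v=a_v^2d_m^2$. Let $\chi_v$ clip a real number to $[-2\kappa/d_m,2\kappa/d_m]$. For large $m_0$ we have $3a_v\le\kappa/d_m$.

**Lemma 7.** *Take an ordered set of nodes of total weight at most $V$, with independent uniform signs $\theta_v$. Let $Y_v$ depend only on the signs preceding $v$. Each of the following events has probability at most $64\kappa^2/V$:*

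1. *$\sum_va_vd_m^2\theta_v\chi_v(Y_v)\ge V/4$.*
2. *$\sum_va_vd_m^2\theta_v\chi_v(Y_v+\theta_va_v)<V/4$, provided $|Y_v|\le\kappa/d_m+2a_v$ on a fixed set of nodes of weight at least $V/2$.*

*Proof.* Each term is bounded by $2\kappa\sqrt{w_v}$. After subtracting conditional means, either sum is a martingale with variance at most $4\kappa^2V$.

In the first sum the conditional means are zero. In the second they are $\frac12a_vd_m^2[\chi_v(Y_v+a_v)-\chi_v(Y_v-a_v)]$. These are nonnegative and equal $w_v$ on the specified set. Apply Chebyshev's inequality. ∎

### F. Proof of Theorem 2

Take $r=1$ and $\gamma=\min(1,c\delta_0/64)$. The total weight of all nodes is

$$V=\gamma^2\sum_{m\in\mathcal M}d_m^34^{-m}|\mathcal I_m|,$$

which can be made arbitrarily large. By Lemma 3 and Markov's inequality, the good nodes have weight at least $3V/4$ with probability at least $1-4\eta$. Fix such a schedule. Let $\mathcal T^*$ consist of the times of $\mathcal T$ in good nodes.

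*The signal.* Let $\psi_v$ rise linearly from 0 to 1 on the first quarter of $v$, equal 1 on the second, fall linearly on the third, and vanish elsewhere. For independent uniform signs $\theta_v$, set

$$s=\sum_{v\text{ good}}\theta_va_v\psi_v.$$

Then $|s_t|\le2\gamma\le\delta_0$, and $a_v|\psi_v(t)-\psi_v(t')|\le4\gamma\operatorname{sep}_v(|t-t'|)$.

As $v$ ranges over the nodes containing $t$, the numbers $\operatorname{sep}_v(|t-t'|)$ lie in two geometric progressions of ratio 2. Their sum over good nodes is at most four times the largest such term, hence at most $4\|X_t-X_{t'}\|/c$. The same holds for the nodes containing $t'$. Therefore

$$|s_t-s_{t'}|\le(32\gamma/c)\,\|X_t-X_{t'}\|\qquad(t,t'\in\mathcal T).$$

For $t\in\mathcal T^*\cap\mathcal T_m$, let $E_t$ be the closed ball of radius $4^{-m}$ about $X_t$. By goodness, two such centers from blocks $m,m'$ are at least $\max(2^{-m},2^{-m'})$ apart. So the distance between the balls is at least half the distance between their centers, and exceeds both radii.

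Lemma 4 gives a small $\varphi$ with $\partial_0\varphi=s_t$ on $E_t$. By (6), $\partial_0\varphi(x_t)=s_t$ on $\mathcal T^*$.

*The test.* Let $s^{\supset v}$ and $s^{\subset v}$ be the parts of $s$ from nodes strictly containing $v$ and strictly contained in $v$. Define

$$U(z)=\sum_{v\text{ good}}a_vd_m^2\theta_v\,\chi_v\big(\Gamma_v(z-s^{\supset v})\big),\qquad A=\{z:U(z)\ge V/4\}.$$

Fix $z$ with $\|z\|_\infty\le B+1$. Ordering the nodes by decreasing length, part 1 of Lemma 7 gives $\Pr_\theta(z\in A)\le64\kappa^2/V$.

Since $\psi_v$ is 1 on $v'$ and 0 on $v''$,

$$\Gamma_v(z+s-s^{\supset v})=\Gamma_v(z+s^{\subset v})+\theta_va_v.$$

Also $\|s^{\subset v}\|_\infty\le a_v$, so $|\Gamma_v(z+s^{\subset v})|\le\kappa/d_m+2a_v$ on quiet nodes. By Lemma 6, the good quiet nodes have weight at least $V/2$. Ordering the nodes by increasing length, part 2 gives $\Pr_\theta(z+s\notin A)\le64\kappa^2/V$.

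The run of $\mathbf f^0$ is independent of $\theta$. Some choice of signs therefore has $\mathrm{err}\le128S\kappa^2/V$. By Lemma 5, with probability at least $1-4\eta$,

$$\Lambda(F^\star,\xi)\ge1-1/S-128S\kappa^2/V.$$

Let $V\to\infty$ and then $\eta\to0$. ∎

### G. Proof of Theorem 3

We now construct $\varphi$ independently of the schedule. By (7) and (8), there is $R\ge1$ such that each $t\in\mathcal I_m$ satisfies

$$2^{-m/2}/R\le\|X_t\|\le R2^{-m/2}\tag{10}$$

with probability at least $1-\eta$. Let $\mathcal A_m$ be the annulus defined by (10) with $2R$ in place of $R$.

Choose an integer $l$ with $2^{l/2}\ge8R^2$. Restrict $\mathcal M$ to a residue class modulo $l$ on which $\sum_m m^2\beta_m$ diverges. Then $\mathcal A_m$ is at distance at least $2^{-m/2}/(4R)\ge2^{-7m/8}$ from all later annuli.

*The signal.* For each $m\in\mathcal M$, make the following random choices, independently of the schedule and the scheme.

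- Choose $j_m$ uniformly from the $d_m$ node levels, and call the nodes of that level *active*.
- In the hyperplane $p_0=0$, choose a uniformly shifted grid of cubes of diameter $\delta_m=c2^{j_m-m}/8$.
- Give each cube $Q$ an independent uniform sign $\theta_Q$.

The *core* of a cube is the concentric closed cube with a fraction $1-\eta$ of its volume. For $Q\subset\mathcal A_m$, set

$$E_Q=[-4^{-m},4^{-m}]\times\operatorname{core}(Q),\qquad s_Q=\theta_Q\gamma2^{j_m-m}.$$

Within block $m$, these sets are at least $c'\delta_m\ge4^{-m}$ apart, where $c'=c'(\eta,D)>0$, and their values differ by at most $16\gamma\delta_m/c$. Between block $m$ and a later block, distances are at least $2^{-7m/8}$ and values differ by at most $2\gamma2^{-7m/8}$. For a sufficiently small constant $\gamma$, Lemma 4 gives a small $\varphi$ with $\partial_0\varphi=s_Q$ on every $E_Q$.

*Usable nodes.* An active node is *usable* if it is good and, for each of its windows, a single set $E_Q$ of its block contains the balls of radius $4^{-m}$ about all $X_t$ in that window. Call the corresponding cubes $Q'_v$ and $Q''_v$.

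For each window, consider three failure events.

1. Its first point violates (10). This has probability at most $\eta$.
2. Its first point is not inside a core with margin $2\varepsilon\delta_m$. By the random shift, this has probability at most $2\eta$ for a small $\varepsilon=\varepsilon(\eta,D)$.
3. The path moves more than $\varepsilon\delta_m$ from its first point. By (9) with $\lambda=\varepsilon c2^r/8$, this has probability at most $\eta$ for a large constant $r$.

If none occurs, the window has the required property, because $4^{-m}\le\varepsilon\delta_m$ and $\delta_m\le2^{-m/2}/(2R)$. Together with Lemma 3, this shows that an active node is usable with probability at least $1-9\eta$.

Times in different windows of usable nodes of block $m$ differ by at least $4^{j_m-1}$. By goodness, the corresponding points $X_t$ with $t\in\mathcal T$ are more than $\delta_m$ apart. So all the cubes $Q'_v,Q''_v$ are distinct.

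*The test.* Let $\mathcal T^*$ consist of the times of $\mathcal T$ in windows of usable nodes. There, let $s_t$ be the value $s_Q$ of the corresponding cube, and put $s_t=0$ elsewhere. By (6), $\partial_0\varphi(x_t)=s_t$ on $\mathcal T^*$.

The active nodes have deterministic total weight

$$V=\gamma^2\sum_{m\in\mathcal M}d_m^24^{-m}|\mathcal I_m|,$$

which can be made arbitrarily large. Define

$$A=\Big\{z:\sum_{v\text{ usable}}a_vd_m^2\theta_{Q'_v}\chi_v(\Gamma_v(z))\ge V/4\Big\}.$$

Here $\Gamma_v(z+s)=\Gamma_v(z)-\theta_{Q''_v}a_v+\theta_{Q'_v}a_v$.

Fix $J$. The run of $\mathbf f^0$ is independent of the levels $j_m$. By Lemma 6, the active nodes that are not quiet for $z^J$ have expected weight at most $\eta V$. Unusable active nodes have expected weight at most $9\eta V$. So, except with probability $20\eta$, the usable quiet nodes have weight at least $V/2$.

Usability and quietness do not depend on the signs. Condition on everything except the signs $\theta_{Q'_v}$ and apply Lemma 7. Summing over $J$,

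$$\mathbb E\,\mathrm{err}\le S\big(20\eta+128\kappa^2/V\big).$$

Fix levels, grids and signs for which the expectation over $\xi$ obeys this bound. The resulting $\varphi$ is deterministic. Averaging Lemma 5 over $\xi$ gives

$$\Lambda_0(F^\star)\ge1-1/S-S\big(20\eta+128\kappa^2/V\big).$$

Let $V\to\infty$ and then $\eta\to0$. ∎
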